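# Bifurcations Determine the Minimax Rate for Ordinary Differential Equations with Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Letting the parameters of an ordinary differential equation (ODE) change with time makes the model more realistic, at some cost in accuracy. We determine this cost for long records. The state stays in a compact set and is observed in full, with Gaussian noise, at times 1, …, n. The parameter curve has total variation at most V, where V ≥ 1 and the drift rate V/n is small. For a generic smooth one-parameter family on a planar trapping disc, we prove that the minimax mean squared error for the ODE curve has exactly one of the six orders

$$(V/n)^{2/3},\quad (V/n)^{1/2},\quad (V/n)^{2/5},\quad (V/n)^{2/7},\quad (V/n)^{1/4},\quad 1/\log(n/V).$$

They correspond to a hyperbolic equilibrium, a saddle-node, a limit cycle, a double cycle, a saddle-node on an invariant circle and a saddle loop. The last of these that occurs in the family sets the rate. Under explicit structural and nondegeneracy conditions, the first five rates hold for any number of states and parameters. With suitable tuning, least squares with a total variation penalty attains three of the six rates exactly and the others up to logarithmic factors. For the Lotka–Volterra model with four time-varying parameters, the rate is $(V/n)^{2/5}$.

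**Keywords:** Bifurcation; Metric entropy; Minimax rate; Penalized estimation; Total variation

## 1 Introduction

Ecologists, epidemiologists and physiologists often describe a system by a few differential equations and then follow it for a long time. Their data grow because the record gets longer, and over a long record the parameters are unlikely to stay fixed. We consider the system

$$\frac{dX}{dt}=F\{X(t),\theta(t)\},\qquad 1\le t\le n, \tag{1}$$

where $F$ is known, $X(t)\in\mathbb R^m$ and $\theta(t)\in\mathbb R^d$. The initial value and the parameter curve are unknown, and we observe

$$Y_i=X(i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2}$$

Earlier theory falls into two groups. The first keeps the time window fixed and lets the observations become dense. Chen and Wu (2008) and Xue et al. (2010) treated smooth parameter curves in this way. Li, Zhu and Wang (2015), whose paper is our starting point, proposed to penalize the total variation of $\theta$, so that the estimate consists of stable stages joined by transitions. Their error bounds concern one state and one parameter on a unit window, under a restricted eigenvalue condition. Results of this kind do not describe how the error depends on the length of the window.

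The second group lets the window grow. McGoff and Nobel (2020) proved consistency of least squares for constant-parameter families of zero entropy. Lalley and Nobel (2006) showed that denoising can be impossible for chaotic systems. Horbelt and Timmer (2003) observed that the precision of a constant parameter scales differently for different kinds of dynamics. Zhang and Yao (2026) locate jumps of piecewise constant ODE parameters. Their theory for bounded systems assumes uniformly bounded sensitivities, which fails for a limit cycle whose period depends on the parameter. We know of no earlier minimax rates for (1)–(2) on long records that cover oscillations or bifurcations.

The Lotka–Volterra model shows why the dynamics matter. A small change in a birth rate alters the period slightly, and after many cycles the populations are out of phase. A small amount of parameter variation therefore produces many distinguishable curves, and an estimator has to choose among them. Near a bifurcation the effect can be much stronger.

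In this paper we measure the effect exactly. For generic planar one-parameter families, the minimax rate takes one of six values and can be read from the bifurcation diagram. No condition is placed on sensitivities, on eigenvalues of a design matrix, or on the spacing of changes. The parameter may cross a bifurcation value, or linger near it, in any manner that its variation allows. The main step is to count the curves that a given amount of variation can generate. This is related in spirit to polynomial entropy (Marco, 2013), which counts the orbits of one fixed system.

Section 2 describes the estimation problem and the penalized estimator. Section 3 states the main results, Section 4 gives examples, and Section 5 is a summary. All proofs are in the Supplementary Material that follows it.

## 2 Estimation Procedure

### 2.1 Set-up and notation

Let $F$ be of class $C^{10}$, and fix compact sets $K\subset\mathbb R^m$ and $\Theta\subset\mathbb R^d$. Let $\mathrm{TV}(\theta)$ be the sum of the total variations of the components of $\theta$. A pair $(X,\theta)$ is *admissible* if it solves (1), takes values in $K\times\Theta$ and has $\mathrm{TV}(\theta)<\infty$. Jumps of $\theta$ are allowed.

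The errors in (2) are independent $N(0,\sigma^2I_m)$, with $\sigma>0$ fixed. Writing $\|X\|^2=\sum_i|X(i)|^2$, we define the minimax risk

$$R(n,V)=\inf_{\hat X}\ \sup\ n^{-1}E\|\hat X-X\|^2,$$

where the supremum is over admissible pairs with $\mathrm{TV}(\theta)\le V$. Throughout, $V\ge1$ and

$$T=n/V$$

is the time per unit of variation. Positive constants $c,C,T_0$ may depend on $F,K,\Theta,\sigma$ but not on $n$ or $V$. We write $a\asymp b$ if $ca\le b\le Ca$.

### 2.2 The penalized estimator

Let $(\hat X_\lambda,\hat\theta_\lambda)$ be any measurably chosen admissible pair at which

$$\sum_{i=1}^n|Y_i-X(i)|^2+\lambda\,\mathrm{TV}(\theta) \tag{3}$$

is within $\lambda$ of its infimum. This is the outer criterion of Li et al. (2015), with the ODE solved exactly and without a spline expansion of $\theta$.

## 3 Theoretical Results

### 3.1 Set-up and notation

We call $x'=F(x,\theta_0)$, with $\theta_0$ constant, a *frozen system*. We consider six types of compact invariant sets $\Lambda$ of a frozen system; see Kuznetsov (2004) for the terminology.

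1. **Hyperbolic equilibrium.** Its continuation to nearby $\theta$ is denoted by $e(\theta)$.
2. **Saddle-node.** This is an equilibrium with a simple zero eigenvalue, no other eigenvalue on the imaginary axis, and a nonzero quadratic term on the center manifold. We choose a coordinate there in which the field $g(y,\theta)$ has $g_y(0,\theta)=0$ and $g_{yy}>0$, and put $\mu(\theta)=g(0,\theta)$.
3. **Hyperbolic closed orbit or Hopf point.** The period of the closed orbit is $\tau(\theta)$. A Hopf point has one simple pair of nonzero imaginary eigenvalues, no other eigenvalue on that axis, and a nonzero first Lyapunov coefficient.
4. **Double cycle.** This is a closed orbit whose return map has a simple multiplier 1, no other multiplier on the unit circle, and a nonzero quadratic term on the center manifold. We write the map there as $u\mapsto u+D(u,\theta)$, with $D_u(0,\theta)=0$ and $D_{uu}>0$. The return time is $\tau(u,\theta)$, and $\mu(\theta)=D(0,\theta)$.
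5. **Saddle-node on an invariant circle.** This is a normally hyperbolic invariant circle containing exactly one equilibrium, a saddle-node whose center direction is tangent to the circle. We define $\mu$ as for type 2.
6. **Saddle loop (only for $m=2$).** This is a hyperbolic saddle with nonzero trace, together with one homoclinic orbit. Here $\mu(\theta)$ is the signed distance between the two separatrices on a transversal.

Our structural assumption is that every frozen system has a Morse decomposition into such sets.

**Assumption (A).** For each $\theta_0\in\Theta$ there are finitely many disjoint sets $\Lambda_1,\dots,\Lambda_q\subset K$ of types 1–6 with the following property. Every frozen orbit that stays in $K$ for all real times either lies in one $\Lambda_j$, or tends to $\Lambda_i$ in the past and to $\Lambda_j$ in the future with $i<j$.

Under (A), let $J$ be the highest type that occurs in these decompositions as $\theta_0$ ranges over $\Theta$.

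For lower bounds the parameter must have an effect on $\Lambda$. We call $\Lambda$ *active* if the following hold.

- The point $\theta_0$ and the set $\Lambda$ are interior to $\Theta$ and $K$.
- For types 1–5, the hyperbolic directions, if any, are all contracting or all expanding.
- For type 1, $e'(\theta_0)\ne0$. For type 3, $\Lambda$ is a closed orbit with $\nabla\tau(\theta_0)\neq0$. For the other types, $\nabla\mu(\theta_0)\ne0$, and for type 4 also $\tau_u(0,\theta_0)\ne0$.

Table 1 defines the remaining quantities.

**Table 1.** Risk per unit of variation $\rho_j$, logarithmic factor $\omega_j$, entropy bound $h_j$ and smallest scale $r_j$.

| Type $j$ | $\rho_j$ | Rate $\rho_j/T$ | $\omega_j$ | $h_j(r)$ | $r_j$ |
|---|---|---|---|---|---|
| 1 | $T^{1/3}$ | $(V/n)^{2/3}$ | $1$ | $T^{1/2}r^{-1}$ | $0$ |
| 2 | $T^{1/2}$ | $(V/n)^{1/2}$ | $\log T$ | $Tr^{-2}$ | $1$ |
| 3 | $T^{3/5}$ | $(V/n)^{2/5}$ | $1$ | $Tr^{-2}+T^{3/4}r^{-1/2}$ | $1$ |
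| 4 | $T^{5/7}$ | $(V/n)^{2/7}$ | $1$ | $Tr^{-2}+T^{5/6}r^{-1/3}$ | $1$ |
| 5 | $T^{3/4}$ | $(V/n)^{1/4}$ | $\log T$ | $T^{3/2}r^{-2}$ | $1$ |
| 6 | $T/\log T$ | $1/\log(n/V)$ | $\sqrt{\log T}$ | $T^{0.95}$ | $\sqrt{\rho_6}$ |

### 3.2 Main results

Let $H(\mathcal A,r)$ be the logarithm of the least number of sets of diameter at most $r$ that cover $\mathcal A$. Let $\mathcal P_N$ be the set of vectors $\{X(1),\dots,X(N)\}$ obtained from admissible pairs on $[1,N]$ with $\mathrm{TV}(\theta)\le1$.

**Lemma 1.** *Under (A), for $T\ge T_0$, $N\le T$ and positive $r\in[r_J,\sqrt{\rho_J}]$,*

$$H(\mathcal P_N,Cr)\le C\{h_J(r)+\log T\}. \tag{4}$$

Note that $h_J(\sqrt{\rho_J})\le C\rho_J$ for every type. The lemma contains all that the upper bounds need from the dynamics.

**Theorem 1.** *Assume (A), $V\ge1$ and $T=n/V\ge T_0$.*

*(a) $R(n,V)\le C\rho_J/T$.*

*(b) Let $\lambda=C_1\omega_J\rho_J$, with $C_1$ a sufficiently large constant. For every admissible pair with $\mathrm{TV}(\theta)\le V$,*

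$$n^{-1}E\|\hat X_\lambda-X\|^2\le C\omega_J\rho_J/T .$$

*(c) Suppose also that the frozen time-one maps satisfy $|\varphi_\theta(x)-\varphi_{\tilde\theta}(x)|\ge c|\theta-\tilde\theta|$ for $x\in K$ and $\theta,\tilde\theta\in\Theta$. Then the bound in (b) holds for $n^{-1}E\int_1^n|\hat\theta_\lambda-\theta|^2dt$ as well.*

The lower bound is local and does not need (A).

**Theorem 2.** *If some frozen system has an active set of type $j$, then $R(n,V)\ge c\rho_j/T$ for $V\ge1$ and $T=n/V\ge T_0$. This remains true if $\theta$ is restricted to be piecewise constant.*

Thus $R(n,V)\asymp\rho_J/T$ whenever (A) holds and type $J$ has an active representative. In the plane this is the typical situation.

**Theorem 3.** *Let $m=2$, $d=1$, let $K$ be a closed disc and $\Theta$ a nondegenerate compact interval, and let $10\le p<\infty$. Among the $C^p$ families $F$ that point into $K$ along its boundary, there is a residual set for which (A) holds and type $J$ has an active representative. For each of these families,*

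$$R(n,V)\asymp\rho_J/T\qquad\text{for } V\ge1,\ T=n/V\ge T_0 .$$

The rates have an informal explanation in terms of stable stages. In a stage of length $L$, the smallest visible change of the parameter has order

$$L^{-1/2},\quad L^{-1},\quad L^{-3/2},\quad L^{-5/2},\quad L^{-3},\quad e^{-cL}$$

for the six types. A saddle-node responds like the square root of the change. A cycle integrates the change once into its phase, and a double cycle integrates it twice. In types 5 and 6 the classical period laws $\mu^{-1/2}$ and $\log(1/\mu)$ amplify it further. The budget allows a change of $L/T$ per stage. Equating this with the smallest visible change determines $L$, and the risk is $1/L$. Theorem 1 shows that no more elaborate use of the budget makes estimation harder.

## 4 Examples

### 4.1 The Lotka–Volterra model

Consider the predator–prey model studied by Li et al. (2015),

$$X_1'=\theta_1X_1-\theta_2X_1X_2,\qquad X_2'=-\theta_3X_2+\theta_4X_1X_2 .$$

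It has a continuum of closed orbits, so it falls outside (A), but the same arguments apply.

**Corollary 1.** *Let $K\subset(0,\infty)^2$ and $\Theta\subset(0,\infty)^4$ be compact. Suppose that $K$ contains a nonconstant closed orbit for some interior point of $\Theta$. Then $R(n,V)\asymp(V/n)^{2/5}$ for $V\ge1$ and $n/V\ge T_0$. The estimator (3) attains this rate with $\lambda=C_1(n/V)^{3/5}$ and $C_1$ large.*

### 4.2 Simple planar systems

Let $K$ be the disc of radius 2 and $\Theta=[-1/2,1/2]$, and write $(s,\phi)$ for polar coordinates. In each system below, (A) and the existence of an active set of type $J$ can be checked directly.

| System | $J$ | Order of $R(n,V)$ |
|---|---|---|
| $x_1'=\theta-x_1,\ \ x_2'=-x_2$ | 1 | $(V/n)^{2/3}$ |
| $x_1'=\theta+x_1-x_1^3,\ \ x_2'=-x_2$ | 2 | $(V/n)^{1/2}$ |
| $s'=s(1-s^2),\ \ \phi'=1+\theta$ | 3 | $(V/n)^{2/5}$ |
| $s'=s\{\theta-(s^2-1)^2\},\ \ \phi'=1+s^2$ | 4 | $(V/n)^{2/7}$ |
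| $s'=s(1-s^2),\ \ \phi'=1+\theta-s\cos\phi$ | 5 | $(V/n)^{1/4}$ |

Only the first has the familiar rate of total variation regression (Mammen and van de Geer, 1997).

## 5 Summary

For generic planar one-parameter families, the cost of a drifting parameter on a long record is set by the highest type in the bifurcation diagram. Consistent estimation of the ODE curve is possible whenever $V/n\to0$, but a single saddle loop makes the convergence logarithmic.

The results assume that all states are observed and that (3) is minimized globally. The tuning parameter depends on $J$ and $n/V$. We do not claim that the factors $\omega_J$ are necessary or that the bound in Theorem 1(c) is optimal. For $m\ge3$ the list of types is not exhaustive.

## Supplementary Material

We modify $F$ outside a large ball so that all flows are complete. To *record* an object to accuracy $r$ means to name a set of diameter $r$, from a fixed cover, that contains it. The *cost* is the logarithm of the size of the cover, so costs add.

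### S1 Classes of bounded variation

We use the following bounds of Birman and Solomjak (1967), rescaled to intervals or sequences of length at most $CT$. Here $0<r\le\sqrt T$.

**(B1)** A function or sequence whose values and variation are bounded by $C$ can be recorded to $L^2$ accuracy $r$ at cost $C\sqrt T/r$, and to $L^1$ accuracy $r^2$ at cost $CT/r^2$.

**(B2)** Let $j\in\{2,3\}$ and $A\ge1$. Suppose that $\mathrm{TV}(f^{(j-1)})$ and the initial values of $f,\dots,f^{(j-1)}$ are bounded by $A$. Then $f$ can be recorded to uniform accuracy $\epsilon\le1$ at cost $C(AT^{j-1}/\epsilon)^{1/j}$.

A sequence with bounded initial terms and with $j$th differences bounded in $\ell^1$ interpolates to such a function with $A=C$. It can therefore be recorded to $\ell^2$ accuracy $r$ at cost $C(T^{j-1/2}/r)^{1/j}$.

Put $q(z)=z|z|$ for real or complex $z$. Since $|z-\tilde z|^2\le C|q(z)-q(\tilde z)|$, the $L^1$ part of (B1) gives:

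**(B3)** A bounded sequence $z_k$ with $\mathrm{TV}\{q(z_k)\}\le C$ can be recorded to $\ell^2$ accuracy $r$ at cost $CT/r^2$.

### S2 Localization and reduction

**Lemma 2.** *Fix $\theta_0$ and neighborhoods $U_j$ of the sets $\Lambda_j$ in (A). If $\eta_0$ is small and $|\theta(t)-\theta_0|\le\eta_0$ throughout, the sampling times of an admissible pair split into a bounded number of intervals. Each interval either has bounded length or is one on which $X$ stays in a single $U_j$.*

*Proof.* Let $\mathcal S$ be the union of the complete frozen orbits in $K$. By Conley (1978), there is a continuous function $\mathcal L$ on $\mathcal S$ that equals $-j$ on $\Lambda_j$ and decreases strictly along all other orbits. Extend it continuously to $\mathbb R^m$.

Choose open neighborhoods $U_j'$ of $\Lambda_j$ on which $|\mathcal L+j|<1/4$, and from which solutions stay in $U_j$ for unit time. Choose $b\in(0,1/8)$ such that the frozen time-one map lowers $\mathcal L$ by at least $4b$ on $\mathcal S\setminus\bigcup U_j'$. Choose smaller open neighborhoods $U_j''$ on which $|\mathcal L+j|<b/2$.

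By compactness, $X(t)$ is as close to $\mathcal S$ as we wish if $\eta_0$ is small and $t$ is far enough from both ends of the time interval. At such integer times the increment $\mathcal L\{X(i+1)\}-\mathcal L\{X(i)\}$ is

- at most $b$ always;
- at most $-c$ if $X(i)\notin\bigcup U_j''$;
- at most $-3b$ if $X(i)\notin\bigcup U_j'$.

Hence every run of times outside $\bigcup U_j''$ has bounded length. Between consecutive visits to this union, $\mathcal L$ rises by at most $b$, so the index $j$ never decreases. If two consecutive visits have the same index $j$, no step of the third kind lies between them. The intermediate points then lie in $\bigcup U_i'$, and the value of $\mathcal L$ places them in $U_j'$. ∎

For $\Lambda$ of types 1–5, the center manifold theorem and the persistence of normally hyperbolic manifolds (Hirsch et al., 1977) give embeddings $\iota_\theta:\mathcal M\to\mathbb R^m$ for $\theta$ near $\theta_0$. They are jointly smooth, their images are locally invariant, and the normal linearization is hyperbolic along $\Lambda$. The manifold $\mathcal M$ is a point for type 1, an interval for type 2, a circle or disc for type 3, an annulus for type 4 and a circle for type 5. For type 5, smoothness follows because the tangential Lyapunov exponent is zero. Let $g(y,\theta)$ be the induced field on $\mathcal M$.

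A *local pair* is a solution of (1) on an interval with integer ends and length at most $T$, such that $X$ stays in a neighborhood $U$ of $\Lambda$, $|\theta-\theta_0|\le\eta_0$ and $\mathrm{TV}(\theta)\le\eta_0$. Let $\bar\theta$ interpolate the values $\theta(i)$ linearly. Write $X=\iota_{\bar\theta}(y)+w$, with $w$ normal to the manifold.

**Lemma 3.** *Given $\epsilon>0$, for small $U$ and $\eta_0$ every local pair of types 1–5 has $\sum_i|w(i)|\le\epsilon$ and*

$$|y'-g(y,\bar\theta)|\le v(t),\qquad|\bar\theta'|\le v(t), \tag{5}$$

*where $v\ge0$ is continuous, linear between integers, and satisfies $\sum_iv(i)\le\epsilon$.*

*Proof.* Let $a_i$ be the variation of $\theta$ on $[i,i+1]$. Choose an integer $k$ such that, along $\Lambda$, the time-$k$ map contracts the stable normal directions and expands the unstable ones by a factor of at least 8. Extend this splitting continuously, and put $|w|_*=|w^s|+|w^u|$. By local invariance and linearization, for small $U$ and $\eta_0$,

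$$|w^s(i+k)|\le\tfrac14|w(i)|_*+C\sum_{l=i}^{i+k-1}a_l,\qquad |w^u(i)|\le\tfrac14|w(i+k)|_*+C\sum_{l=i}^{i+k-1}a_l .$$

Summing gives $\sum_i|w(i)|\le C(\eta_0+\max|w|)$, which is small. On $[i,i+1]$, Gronwall's inequality gives $|w|\le Cb_i$, where $b_i=a_i+|w(i)|$. Differentiating the projection $y$ shows that both left sides in (5) are at most $Cb_i$ there. Take $v(i)=C(b_{i-1}+b_i)$. ∎

### S3 Proof of Lemma 1

We prove the following local statement. *For $\Lambda$ of type $j$ and small $U,\eta_0$, the sampled curve of a local pair can be recorded to accuracy $Cr$ at cost $C\{h_j(r)+\log T\}$, for $r_j\le r\le\sqrt T$.*

This implies (4). By compactness of $\Theta$, a pair with $\mathrm{TV}(\theta)\le1$ splits into boundedly many pieces, each with small variation and with $\theta$ near one of finitely many points $\theta_0$. Lemma 2 splits these into local pairs and pieces of bounded length, and (B1) applies to the latter. The cut points cost $C\log T$. Finally, $h_j\le Ch_J$ on $[r_J,\sqrt{\rho_J}]$ for $j\le J$.

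For types 1–5 we now write $\theta$ for $\bar\theta$. The point $X(i)$ is a Lipschitz function of $y(i)$, $\theta(i)$ and $w(i)$. The last two sequences have bounded variation, so by (B1) only $y$ remains to be recorded. This settles **type 1**.

Given times $t_k$ with gaps bounded below, put $\theta_k=\theta(t_k)$. Let $v_k$ be the sum of the maxima of $v$ over the intervals $[i,i+1]$ that meet $[t_k,t_{k+1}]$. On $[t_k,t_{k+1}]$ it bounds the supremum of $v$, the integral of $v$ and the variation of $\theta$. Also $\sum v_k\le C$.

**Lemma 4.** *Let $D$ be $C^2$, with $D(0,\theta_0)=0$, $D_u(0,\theta)=0$ and $D_{uu}>0$. Suppose that $(u_k,\theta_k)$ stays near $(0,\theta_0)$ and*

$$u_{k+1}=u_k+D_k+O(v_k),\qquad D_k=D(u_k,\theta_k),\qquad|\theta_{k+1}-\theta_k|\le v_k,$$

*with $\sum v_k\le C$. Then $\mathrm{TV}\{q(u_k)\}+\mathrm{TV}(D_k)+\sum D_k^2\le C$.*

*Proof.* The function $W(u,\theta)=\operatorname{sign}(u)\{|D(u,\theta)|-|D(0,\theta)|\}$ is bounded and Lipschitz, and $W_u=|D_u|\operatorname{sign}D$ almost everywhere. The map $u\mapsto u+D$ is increasing, so $D(\cdot,\theta_k)$ has no zero strictly between $u_k$ and $u_k^*=u_k+D_k$. Since $|D_u|\asymp|u|$,

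$$W(u_{k+1},\theta_{k+1})-W(u_k,\theta_k)\ge c|q(u_k^*)-q(u_k)|-Cv_k .$$

Hence $\sum|q(u_k^*)-q(u_k)|\le C$. Both $D_k^2$ and $|D(u_k^*,\theta_k)-D_k|$ are at most $C|q(u_k^*)-q(u_k)|$, and the three bounds follow. ∎

**Type 2.** Take $t_k$ to be the integers and apply Lemma 4 to the time-one map of $g$. Here $u$ is $y$ shifted by a smooth function of $\theta$, chosen so that $D_u(0,\theta)=0$. Then use (B3).

**Type 3, closed orbit.** Choose the coordinate $y\in\mathbb R/\mathbb Z$ so that $g=1/\tau(\theta)$. The lift of $y$ satisfies $y(i+1)-y(i)=1/\tau\{\theta(i)\}+O(v_i)$. Its second differences are bounded in $\ell^1$, so (B2) applies with $j=2$.

In the next two cases we choose times $t_k$ whose gaps lie in $[c,C]$ and which come within $C$ of both ends of the interval. Their number costs $C\log T$. For two local pairs with the same number of such times, Gronwall's inequality near each $t_k$ gives

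$$\sum_i|y(i)-\tilde y(i)|^2\le C\Big[1+\int|\theta-\tilde\theta|^2+\sum_k\big\{|t_k-\tilde t_k|^2+|y(t_k)-\tilde y(\tilde t_k)|^2\big\}\Big]. \tag{6}$$

For $r\ge1$ it therefore suffices to record $\theta$, the times $t_k$ and the points $y(t_k)$ to accuracy $r$.

**Type 3, Hopf point.** Use a complex coordinate in which

$$g=\gamma_0(\theta)z+\gamma_1(\theta)z|z|^2+O(|z|^4).$$

The frozen orbit of $z$ returns to its own ray at the point $\{1+E(z,\theta)\}z$, after a time $\tau(z,\theta)$. Integration in polar coordinates gives

$$E=E_0(\theta)+E_2(\theta)|z|^2+|z|^3R_1,\qquad\tau=\tau_0(\theta)+\tau_2(\theta)|z|^2+|z|^3R_2, \tag{7}$$

where $R_1,R_2$ are $C^1$ in $(|z|,\arg z,\theta)$, $E_0(\theta_0)=0$ and $E_2(\theta_0)\ne0$. In particular $E$ and $\tau$ are Lipschitz in $(z,\theta)$, also at $z=0$.

Put $z_k=z(t_k)$, $t_{k+1}=t_k+\tau(z_k,\theta_k)$ and $e_k=E(z_k,\theta_k)$. By (5), $z_{k+1}=(1+e_k)z_k+O(v_k)$. The mean value theorem along the ray gives

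$$e_{k+1}=(1+\beta_k)e_k+O(v_k),$$

where $|\beta_k|\asymp|z_k|^2$ and all $\beta_k$ have the sign of $E_2(\theta_0)$. Summing $|e_{k+1}|-|e_k|$ yields $\sum|z_k|^2|e_k|\le C$.

The increments of $q(z_k)$ and of $\tau(z_k,\theta_k)$ are $O(|z_k|^2|e_k|+v_k)$, so both sequences have bounded variation. Apply (B3) to $z_k$, (B2) with $j=2$ to $t_k$, and then (6).

**Type 4.** Let $t_k$ be the crossing times of the section and $u_k$ the crossing points. Lemma 4 applies, and $t_{k+1}-t_k=\tau(u_k,\theta_k)+O(v_k)$. Therefore

$$t_{k+2}-2t_{k+1}+t_k=b_kD_k+O(v_k+v_{k+1}),\qquad b_k=\int_0^1\tau_u(u_k+sD_k,\theta_k)\,ds .$$

Since $|b_{k+1}-b_k|\le C(|D_k|+v_k)$, Lemma 4 shows that $b_kD_k$ has bounded variation. So the third differences of $t_k$ are bounded in $\ell^1$. Apply (B3) to $u_k$, (B2) with $j=3$ to $t_k$, and then (6).

**Type 5.** Write the circle as $[-1,1)$, with the saddle-node at 0. Then $g=\mu(\theta)+G(y,\theta)$, where $G\asymp y^2$ and $|G_\theta|\le Cy^2$. Fix a small $a$ such that $g_{yy}\ge c$ on $[-a,a]$. With $\epsilon$ small in Lemma 3, we have $y'\ge c$ outside $(-a,a)$. Call the times $t_k$ at which $y$ passes $\pm1$ *firings*, and let $p_k=t_{k+1}-t_k\ge c$ be the lap lengths.

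*Step 1: the sequence $p_k^{-2}$ has bounded variation.* Put

$$S(s,\theta)=\int_{-1}^1\frac{dy}{s+G(y,\theta)}\quad(s>0),\qquad S(s,\theta)=\infty\quad(s\le0).$$

For bounded $s>0$,

$$S\asymp s^{-1/2},\qquad -S_s\asymp s^{-3/2},\qquad|S_\theta|\le CS. \tag{8}$$

Hence $S^{-2}$ is Lipschitz. On lap $k$ we have $|y'-g(y,\theta_k)|\le Cv_k$. By comparison, $p_k$ lies between the two values $S\{\mu(\theta_k)\pm Cv_k,\theta_k\}$. Thus $p_k^{-2}=S^{-2}\{\mu(\theta_k),\theta_k\}+O(v_k)$, which has bounded variation.

*Step 2: recording the firings.* Let $P=T/r^2\ge1$. By Step 1, the sequence $\max\{1/p_k,1/(2P)\}$ has variation at most $CP$. It therefore crosses some level $\ell\in(1/(2P),1/P)$ at most $CP^2$ times. Call lap $k$ *short* if $1/p_k>\ell$.

Let $\nu(t)=1/p_k$ on short laps and $\nu(t)=0$ elsewhere. Then $\mathrm{TV}(\nu)\le CP+C\ell P^2\le CP$. The primitive $\psi$ of $\nu$, started at 0, grows by exactly 1 on each short lap. By (B2) we can record $\psi$ to uniform accuracy $1/(2P)$ at cost $CP\sqrt T=Ch_5(r)$.

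Take two local pairs with the same record, and let $\xi(t)$ be the distance between $y$ and $\tilde y$ on the circle. Suppose that $t_k$ separates two short laps. Then $\psi(t_k)$ is a positive integer $l$, and $\psi$ equals $l-1/P$ at $t_k-p_{k-1}/P$ and $l+1/P$ at $t_k+p_k/P$. The first time at which $\tilde\psi=l$ lies between these two times, and it is a firing of $\tilde y$. So $\xi(t_k)\le C(p_{k-1}+p_k)/P$.

Laps that are not short last longer than $P$, so there are at most $2T/P+2$ other firings. The same holds with the two pairs exchanged. Hence

$$\sum_{t\text{ a firing of }y\text{ or }\tilde y}\xi(t)\le CT/P=Cr^2. \tag{9}$$

*Step 3: recording the resting side.* When $\mu<0$ the solution may rest near either of two equilibria, and the firings do not say which. Put

$$A(t)=[-\mu\{\theta(t)\}-v(t)]_+,\qquad\chi(t)=A(t)\operatorname{sign}y(t),$$

with $\operatorname{sign}0=1$. The function $A$ is continuous and has bounded variation. While $A>0$, (5) prevents $y$ from reaching 0 from below, and $\pm1$ is never crossed backwards. So the sign changes at most once on each component of $\{A>0\}$. This gives $\mathrm{TV}(\chi)\le C\{\mathrm{TV}(A)+\max A\}\le C$.

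Record $\chi$ and $\theta$ to $L^1$ accuracy $r^2$, at cost $CT/r^2$. For two pairs with the same record, the function $f=|\theta-\tilde\theta|+|\chi-\tilde\chi|+v+\tilde v$ has $\int f\le Cr^2$.

*Step 4: the record determines the curve.* When $y$ and $\tilde y$ both lie in $[-a,a]$, put

$$\Delta=|\min(y,0)-\min(\tilde y,0)|-|\max(y,0)-\max(\tilde y,0)| .$$

Then $|\Delta|\le\xi$, and almost everywhere

$$\Delta'\le-c\xi^2+Cf. \tag{10}$$

Indeed, if the signs agree, (10) follows from (5) and $yg_y\ge cy^2$. If they differ, then $\Delta=-(y+\tilde y)$, so $\Delta'\le-2\mu(\theta)-c(y^2+\tilde y^2)+Cf$. In this case $-\mu(\theta)\le A+v\le|\chi-\tilde\chi|+v\le f$.

Place a window of fixed width around each firing of either solution and around the two endpoints. Choose the width so that both solutions lie in $[-a,a]$ outside the windows. The windows have bounded overlap. On the window around $t$, Gronwall's inequality gives $\xi\le C\{\xi(t)+\int_{\rm window}f\}$. Integrating (10) between the windows and using (9), we obtain $\int\xi^2\le Cr^2$. Gronwall's inequality on unit intervals then gives $\sum_i\xi(i)^2\le Cr^2$.

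**Type 6.** Here $\theta$ is again the original parameter curve. Reversing time if necessary, let the eigenvalues of the saddle $e(\theta)$ be $\alpha$ and $-\beta$, with $\beta>\alpha>0$. Straighten the separatrices. In a small box $|u|,|w|\le a$ the frozen system becomes

$$u'=u\{\alpha(\theta)+O(|u|+|w|)\},\qquad w'=-w\{\beta(\theta)+O(|u|+|w|)\}. \tag{11}$$

The loop enters the box at $(0,a)$ and leaves at $(a,0)$. The map from the exit side to the entry side has the form $w\mapsto\mu(\theta)+O(|w|)$. For thin $U$, a solution alternates between stays in the box and excursions of bounded duration. A lap runs from one entry to the next, and $u_k$ is the entry coordinate.

Suppose that $|\theta(t)-\theta^*|\le C\eta$, and use the coordinates of $\theta^*$. Then (11) holds with an added error $O(\eta)$. For small $a$ there are constants $\alpha<\alpha_1<\beta_1<\beta$ such that, at time $t$ after entry,

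$$|u|\le(|u_k|+C\eta)e^{\alpha_1t},\qquad|w|\le ae^{-\beta_1t}+C\eta .$$

So lap $k$ lasts at least $\alpha_1^{-1}\log\{a/(|u_k|+C\eta)\}$. With $\kappa=\beta_1/\alpha_1>1$, it follows that

$$|u_{k+1}-\mu(\theta^*)|\le C|u_k|^\kappa+C\eta\le|u_k|/4+C\eta. \tag{12}$$

Estimating $u$ backwards in time, on any stay of length $s$ in the box we also have

$$|u|+|w|\le C\{e^{-ct}+e^{-c(s-t)}+\eta\}. \tag{13}$$

Now take $\eta=T^{-0.9}$ and $\zeta=T^{-0.01}$. Cut the local pair into at most $CT^{0.9}$ blocks, each of length at most $T^{0.1}$ and variation at most $\eta$. For each block, record its ends and a point $\theta^*$ of an $\eta$-grid as above. We distinguish two cases, using (12) after the first $C\log T$ laps of the block.

*Case $\mu(\theta^*)<\zeta$.* If $|\mu(\theta^*)|<\zeta$, the later laps have $|u_k|\le2\zeta$ and last at least $c\log T$. If $\mu(\theta^*)\le-\zeta$, they have $u_k\le-\zeta/2$ and cannot be completed in $U$. We replace $X$ by $e(\theta^*)$ on the whole block. By (13) the squared error is $O(1)$ per lap. Its total over all such blocks is at most $C(T^{0.9}\log T+T/\log T)$.

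*Case $\mu(\theta^*)\ge\zeta$.* We replace $X$ by $e(\theta^*)$ during the first $C\log T$ laps. Afterwards $u\ge\zeta/2$ in the box, so $|F(X,\theta^*)|\ge c\zeta$. Record the next integer time and an $\eta$-grid point nearest to $X$ at that time. Let $Z$ be the frozen orbit starting there.

As long as $|X-Z|\le T^{-1/2}$, we have $|F(Z,\theta^*)|\ge c\zeta$ and $\int_s^t\operatorname{div}F(Z,\theta^*)\le C$ for $s\le t$. The second bound holds because the divergence is at most $-c$ in the box, and complete stays there are long when $U$ is thin.

In the orthonormal frame tangent and normal to $Z$, the variational equation is triangular with bounded coefficients. Its diagonal propagators are

$$\frac{|F(Z_t)|}{|F(Z_s)|}\qquad\text{and}\qquad\frac{|F(Z_s)|}{|F(Z_t)|}\exp\int_s^t\operatorname{div}F,$$

and both are at most $C/\zeta$. The full propagator therefore has norm at most $C(1+t-s)\zeta^{-2}\le CT^{0.12}$. Variation of constants gives

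$$|X-Z|\le CT^{0.22}(\eta+T^{-1})=O(T^{-0.68}).$$

By continuity, $|X-Z|\le T^{-1/2}$ up to the end of the block.

Altogether the cost is at most $CT^{0.9}\log T$ and the squared error is at most $CT/\log T$. This completes the proof of Lemma 1. ∎

### S4 Proof of Theorem 1

Let $\mathcal C_k\subset\mathbb R^{mn}$ consist of the concatenations of at most $k$ elements of $\bigcup_{N\le T}\mathcal P_N$. By greedy cutting, an admissible curve lies in $\mathcal C_k$ for some $k\le C\{V+\mathrm{TV}(\theta)\}$. There are at most $(T+1)^k$ choices of the lengths. Hence (4) gives

$$H(\mathcal C_k,Cr\sqrt k)\le Ck\{h_J(r)+\log T\},\qquad r_J\le r\le\sqrt{\rho_J}. \tag{14}$$

In particular, $\mathcal C_k$ is covered by $\exp(Ck\rho_J)$ cells of squared diameter at most $Ck\rho_J$. Choose a point in each cell, and let $x^\circ$ denote the chosen point in the cell of $x$. For every fixed vector $b$, the Gaussian moment generating function gives

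$$P\{2\langle\varepsilon,b\rangle-\|b\|^2/4>t\}\le e^{-t/(8\sigma^2)}. \tag{15}$$

(a) Take $k\asymp V$, and let $\hat X$ be the chosen point nearest to $Y$. Then $\|\hat X-X\|^2\le\|X^\circ-X\|^2+2\langle\varepsilon,\hat X-X^\circ\rangle$. By (15) and a union bound, $E\|\hat X-X\|^2\le CV\rho_J$. Divide by $n=VT$.

(b) For $x\in\mathcal C_k$,

$$2\langle\varepsilon,x-X\rangle-\tfrac12\|x-X\|^2\le2\langle\varepsilon,x-x^\circ\rangle+\big\{2\langle\varepsilon,x^\circ-X\rangle-\tfrac14\|x^\circ-X\|^2\big\}+Ck\rho_J. \tag{16}$$

Apply Dudley's entropy integral, truncated at scale $Cr_J\sqrt k$, together with (14) and $n\le kT$. The expected supremum of $\langle\varepsilon,x-x^\circ\rangle$ over one cell is at most

$$Ck\Big[r_J\sqrt T+\int_{r_J}^{\sqrt{\rho_J}}\{h_J(r)+\log T\}^{1/2}dr\Big]\le Ck\omega_J\rho_J,$$

where the last step is a direct calculation from Table 1. Now use Gaussian concentration in each cell, (15), and a union bound over cells and over $k$. This gives a random variable $Z\ge0$ with $EZ\le C$ such that the left side of (16) is at most $Ck\omega_J\rho_J+Z$, for all $k$ and all $x\in\mathcal C_k$.

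By the definition of the estimator,

$$\|\hat X_\lambda-X\|^2+\lambda\mathrm{TV}(\hat\theta_\lambda)\le2\langle\varepsilon,\hat X_\lambda-X\rangle+2\lambda V.$$

Therefore

$$\tfrac12\|\hat X_\lambda-X\|^2+\lambda\mathrm{TV}(\hat\theta_\lambda)\le C\omega_J\rho_J\{V+\mathrm{TV}(\hat\theta_\lambda)\}+2\lambda V+Z .$$

For $C_1\ge2C$ this proves (b), and also $E\,\mathrm{TV}(\hat\theta_\lambda)\le CV$.

(c) We have $X(i+1)=\varphi_{\theta(i)}\{X(i)\}+O(a_i)$, where $a_i$ is the variation of $\theta$ on $[i,i+1]$, and likewise for the estimate. On $[i,i+1]$, the hypothesis and the boundedness of $\Theta$ give

$$|\hat\theta_\lambda-\theta|^2\le C\big\{|\hat X_\lambda(i)-X(i)|^2+|\hat X_\lambda(i+1)-X(i+1)|^2+a_i+\hat a_i\big\}.$$

Sum over $i$ and use (b). ∎

### S5 Proof of Theorem 2

Time reversal does not change the estimation problem. We may thus assume that the hyperbolic directions contract, or that $\beta>\alpha$ for type 6. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in $V$.

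**Construction.** Let $L=\lceil T/\rho_j\rceil$ for $j\le5$, and $L=\lceil20\log T/\alpha(\theta_0)\rceil$ for $j=6$. Put $\delta=L/T$. For types 1–5, $\delta$ has order $L^{-1/2}$, $L^{-1}$, $L^{-3/2}$, $L^{-5/2}$ and $L^{-3}$ respectively. Divide the record into $B=\lfloor n/L\rfloor\asymp V\rho_j$ stages of length $L$, extending the last one to the end.

Take a line $\vartheta(s)$ through $\vartheta(0)=\theta_0$ along which $e$, $\tau$ or $\mu$, as appropriate, has nonzero derivative. Parametrize it by length for types 1 and 3, and so that $\mu\{\vartheta(s)\}=s$ otherwise. For $l=1,\dots,M$ put

$$s_l=-lb\delta\ \ (j\le4),\qquad s_l=(C_2/L)^2+lb\delta\ \ (j=5),\qquad s_l=\delta+lb\delta\ \ (j=6).$$

Here $M$ and $C_2$ are large constants, and $b>0$ is small depending on $M$. A word in $\{1,\dots,M\}^B$ specifies the value $\vartheta(s_l)$ on each stage. The resulting parameter curve has variation at most $B\delta\le V$.

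**Claim.** *For fixed $M$ and large $T$, each word has a solution that stays in the neighborhood $U\subset K$ of Section S3. If two words differ on a stage, then the sum $Q$ of $|X(i)-\tilde X(i)|^2$ over that stage is at least $c_M>0$.*

Given the claim, we follow Yang and Barron (1999). Each constructed curve consists of at most $CV$ local pairs. By the local statement of Section S3 and the argument for (14), the curves are covered by $\exp(CV\rho_j)$ sets of squared diameter at most $CV\rho_j$, with $C$ independent of $M$. Comparing with the uniform mixture over one Gaussian law per set, the mutual information between any random word and $Y$ is at most $CV\rho_j$.

By the Gilbert–Varshamov bound there are at least $(\sqrt M/2)^B$ words that differ pairwise on at least $B/2$ stages. For a large fixed $M$, Fano's inequality shows that these words cannot be identified with error probability below $1/2$. Hence $nR(n,V)\ge cc_MB$, which proves the theorem.

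**Proof of the claim.** Constants may now depend on $M$ and $b$, except where their dependence is displayed. For types 1–5, start on the invariant manifold and project onto the manifold of the current parameter. At each switch, $y$ jumps by $O(\delta)$, and a normal component of size $O(\delta)$ appears and then decays exponentially. So, while $y$ stays near $\Lambda$, the reduced equation is perturbed by a total of $O(\delta)$ per stage. In the second half of a stage the perturbation is $O(e^{-cL})$, which is smaller than any power of $\delta$. For types 1, 3 and 5 this already keeps the solution in $U$.

*Type 1.* In the second half of the stage the solutions are negligibly far from two equilibria at distance at least $c\delta$. So $Q\ge c\delta^2L\asymp1$.

*Type 2.* The reduced field has a sink at $y_l=-\{1+o(1)\}\{2lb\delta/g_{yy}(0,\theta_0)\}^{1/2}$. All these sinks lie well inside an interval $[-C\sqrt\delta,-c\sqrt\delta]$ on which $g_y\le-c\sqrt\delta$. Start at the first sink of the word. Since $L\sqrt\delta\to\infty$, induction over stages shows that $y$ stays in this interval and equals $y_l+o(\sqrt\delta)$ in the second half of each stage. So $Q\ge c\delta L\asymp1$.

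For types 3–6 we may assume that $Q$ is smaller than a fixed constant. On $[i,i+1]$ we have $|X-\tilde X|\le C\{|X(i)-\tilde X(i)|+\delta\}$. Away from the ends of the stage, the crossing times of a transversal section therefore pair off in order, and

$$\sum_k(t_k-\tilde t_k)^2\le C(Q+L\delta^2)=CQ+o(1).$$

It suffices to bound the left side below, using the second half of the stage.

*Type 3.* The periods differ by at least $c\delta$. Up to negligible terms, $t_k-\tilde t_k$ is linear in $k$ with slope at least $c\delta$ in absolute value. The sum of squares is at least $c\delta^2L^3\asymp1$.

*Type 4.* For each of the $M$ parameter values, $D\ge\delta$ when $u\le-C\sqrt\delta$, and $D\le-b\delta/2$ when $0\le u\le c\sqrt\delta$. A stage contains at least $cL$ laps, so over a full stage these drifts exceed the perturbation $O(\delta)$. An excursion into either region can thus penetrate only by $O(\delta)$. Starting from $u=0$, we get $|u_k|\le C\sqrt\delta$ at all times, and the solution stays in $U$.

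Number the paired crossings in the second half from $k=0$. Let $\xi_k=u_k-\tilde u_k$ and $s=s_l-s_{\tilde l}$, so that $|s|\asymp\delta$. Since $D-\mu$ has $\theta$-derivative $O(u^2)$,

$$\xi_{k+1}=\{1+O(\sqrt\delta)\}\xi_k+s+O(\delta^2).$$

As $L\sqrt\delta\to0$, this gives $\xi_k=\xi_0+ks+o(|\xi_0|+L\delta)$. The lap lengths differ by $\{\tau_u(0,\theta_0)+o(1)\}\xi_k+O(\delta)$. Therefore

$$t_k-\tilde t_k=t_0-\tilde t_0+\tau_u(0,\theta_0)\,(k\xi_0+k^2s/2)+o(L|\xi_0|+L^2\delta).$$

By equivalence of norms on quadratic polynomials, the sum of squares is at least $cL(L|\xi_0|+L^2\delta)^2\ge c\delta^2L^5\asymp1$.

*Type 5.* In the second half the laps have length $S\{s_l,\vartheta(s_l)\}+o(1)$. By (8), this is at most $L/10$ when $C_2$ is large, and the values for different $l$ differ by at least $c\delta L^3\asymp1$. Two consecutive paired crossings give the bound.

*Type 6.* Start with entry coordinate $\delta$, and apply (12) with $\theta^*=\vartheta(\delta)$ and $\eta=Mb\delta$. If $Mb$ is small, induction gives $u_k\in[\delta/2,2\delta]$ for all $k$. The solution then stays in $U$, and each lap lasts at most $2\log T/\alpha(\theta_0)\le L/10$.

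Within a stage, apply (12) with $\theta^*=\vartheta(s_l)$ and $\eta=0$. It gives $u_k=s_l\{1+o(1)\}$ after the first complete lap. Now integrate $u'/u$ in (11) over a stay in the box. By (13) and dominated convergence, the integral of the remainder tends to a constant determined by the two separatrices. The duration of the excursion also converges. Since $\alpha\{\vartheta(s_l)\}=\alpha(\theta_0)+O(\delta)$, the lap length is

$$\alpha(\theta_0)^{-1}\log(1/s_l)+\text{constant}+o(1).$$

For different $l$ these lengths differ by at least $cb$. Again two consecutive paired crossings give the bound. ∎

### S6 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** We use the theorem of Sotomayor (1974), regarding $K$ as part of a sphere; see also Arnold et al. (1994, Chapter 3). It gives a residual set of families with the following properties.

- Every frozen field has only hyperbolic equilibria and closed orbits, and no connection between separatrices, with at most one exception.
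- The exception is a saddle-node, a Hopf point, a double cycle, a connection between two saddles, or a saddle loop with nonzero trace.
- Exceptions occur only in the interior of $\Theta$, and the family crosses them transversally.

Fix a frozen field in such a family. By the Poincaré–Bendixson theorem, every limit set is an equilibrium, a closed orbit or the saddle loop. There are finitely many closed orbits, since they cannot accumulate on any of these. Let the sets $\Lambda_j$ be the equilibria and closed orbits, with any homoclinic orbit attached to its equilibrium. A homoclinic orbit of the saddle-node returns through the interior of the nodal sector, so it gives a set of type 5.

We check that no closed chain of connecting orbits joins these sets. A chain cannot contain an attracting or repelling set. It cannot contain the double cycle, which separates the plane and can be passed in only one direction. Only saddles, the saddle loop and a saddle-node of type 2 remain. A chain through the saddle-node would use its central separatrix, which would either be homoclinic or connect it to a saddle; both are excluded. A chain of saddle connections would be the saddle loop, which already lies in one $\Lambda_j$. The sets can therefore be ordered as (A) requires.

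Let $\mathcal O_j$ be the set of families with an active set of type $j$. It is open, because hyperbolic orbits and transversal bifurcations persist. Each family above lies in the closure of $\mathcal O_J$:

- For $J=2,5,6$ it lies in $\mathcal O_J$, by transversality.
- For $J=4$, multiplying $F$ by a suitable positive function close to 1 makes $\tau_u\neq0$.
- For $J=3$ there is a hyperbolic closed orbit, since a Hopf bifurcation creates one. Multiplying $F$ by $1+\epsilon(\theta-\theta_0)$ makes $\tau'(\theta_0)\ne0$.
- For $J=1$ there is a sink or a source, since the indices sum to 1. Adding $\epsilon(\theta-\theta_0)$ times a fixed vector makes $e'(\theta_0)\ne0$.

The boundaries of the six open sets $\mathcal O_j$ are nowhere dense. Removing them leaves a residual set on which $F\in\mathcal O_J$. Theorems 1 and 2 complete the proof. ∎

**Proof of Corollary 1.** Every frozen orbit in the open quadrant is periodic or is the center. The period $\tau(x,\theta)$ is smooth away from the center. It extends to the center as a Lipschitz function by (7), whose derivation does not use $E_2(\theta_0)\neq0$. On $K\times\Theta$ it lies between two positive constants.

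For a pair with $\mathrm{TV}(\theta)\le1$, put $t_{k+1}=t_k+\tau\{X(t_k),\theta(t_k)\}$. By Gronwall's inequality, $|X(t_{k+1})-X(t_k)|$ is at most $C$ times the variation of $\theta$ on $[t_k,t_{k+1}]$. So $X(t_k)$ and $t_{k+1}-t_k$ have bounded variation. Now (B1), (B2) and (6), with $y=X$, give (4) with $J=3$. Section S4 uses nothing else about the dynamics, and yields the upper bounds.

For the lower bound take $\vartheta(s)=(1+s)\theta_0$, where $\theta_0$ is the given interior point. This changes only the speed along the given closed orbit. The solutions stay on that orbit, the period is $\tau(\theta_0)/(1+s)$, and the type 3 argument of Section S5 applies. ∎
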